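\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[top=2.5cm, bottom=3cm, left=3cm, right=3cm]{geometry}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\dprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\length}{length}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Elementary Proofs for Sampling by Random Geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grupel proved that, for any subset of the sphere of measure $1/2$, the fraction of a random great circle lying in the set is within a fixed error of $1/2$ with probability bounded below independently of the dimension. His proof computes the singular values of the Radon transform. We prove the theorem in a few lines, and with a better constant, by drawing the circle through two independent points and using the triangle inequality. We also give short proofs of two companion theorems of his. Every convex body in $\bR^n$ has a subset of half its volume which a random hit and run chord either avoids or lies in, with probability at least $1-3/\sqrt n$; this removes the logarithmic factors from the original bound. The variance bound for sections of the sphere by random $k$-dimensional subspaces is obtained, with the same constant, without special functions.
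\end{abstract}

\section{Introduction}

How much does a single random geodesic reveal about the measure of a set? Grupel \cite{grupel} studied this question, motivated in part by the \textit{hit and run} algorithm, and found that the sphere and convex bodies give opposite answers. The purpose of this paper is to derive both answers by elementary averaging.

Consider first the unit sphere $S^{n-1}\subseteq\bR^n$, $n\geq2$, with its uniform probability measure $\sigma_{n-1}$. For a linear subspace $H$, write $\sigma_H$ for the uniform probability measure on $S^{n-1}\cap H$. A random geodesic is a circle $L=S^{n-1}\cap H$, where $H$ is a uniformly distributed two-dimensional subspace, and in this case we also write $\sigma_L$ for $\sigma_H$. Given $A\subseteq S^{n-1}$, we wish to compare $\sigma_H(A\cap H)$ with $\sigma_{n-1}(A)$.

For random subspaces of dimension proportional to $n$, Klartag and Regev \cite{KR} proved strong concentration inequalities and applied them to communication complexity. For geodesics, the main result is \cite[Theorem 1.1]{grupel}: if $A$ has measure $1/2$, then a relative error of $2^{-1/3}$ or more has probability at most $2^{-1/3}$. We prove it in Section \ref{sec:sphere} in the following stronger form.

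\begin{theorem}\label{thm:sphere}
Suppose that $A\subseteq S^{n-1}$ is measurable with $\sigma_{n-1}(A)=1/2$, and that $L$ is a random geodesic. For every $t>0$,
\[\bP\left(\left|\frac{\sigma_L(A\cap L)}{\sigma_{n-1}(A)}-1\right|\geq t\right)\leq\frac1{2t}.\]
In particular, for $t=2^{-1/3}$ the probability is at most $2^{-2/3}<2^{-1/3}$.
\end{theorem}

The only earlier proof of Grupel's theorem known to us is the original one. It diagonalizes the Radon transform by spherical harmonics and Schur's lemma, evaluates the singular values through identities for Gegenbauer polynomials, and checks that they decrease. In a related direction, Sch\"ar and Stier \cite{SS} obtained a dimension free Wasserstein contraction rate for a geodesic random walk on the sphere.

Our proof needs no spectral information. Draw $L$ through two independent uniform points. Given $L$, each point is uniform on $L$, so $\sigma_L(A\cap L)$ is the conditional mean of the fraction of the two points that fall in $A$. This fraction equals $1/2$ half of the time, and the theorem follows from Markov's inequality. The only preparation is the uniqueness of an invariant measure, which we recall with its proof in Section \ref{sec:radon}.

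The ingredients have a long history. Spanning a random subspace by independent points underlies the Blaschke--Petkantschin formulas \cite[Chapter 7]{SW}. Comparing with an independent model by conditioning and Jensen's inequality is how Hoeffding \cite{hoeffding63} treated sampling without replacement, and how Tropp \cite{tropp} compared random orthonormal frames with Gaussian matrices. What we add is the observation that this is all that Theorem \ref{thm:sphere} requires.

In Section \ref{sec:convex} we turn to convex bodies, where a well chosen set nearly obeys a zero-one law. The next result is \cite[Theorem 1.2]{grupel}, with the logarithmic factors removed from the error term.

\begin{theorem}\label{thm:convex}
Given a convex body $K\subseteq\bR^n$, choose $X\in K$ and $\theta\in S^{n-1}$ uniformly and independently, and put $L=X+\bR\theta$. Some slab intersects $K$ in a set $A$ that satisfies $\vol(A)=\vol(K)/2$ and
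\[\bP\left(\frac{\length(L\cap A)}{\length(L\cap K)}\in\{0,1\}\right)\geq1-\frac3{\sqrt n}.\]
\end{theorem}

The argument in \cite{grupel} also cuts $K$ by two parallel hyperplanes. It uses bounds on log-concave densities, the Berwald--Borell lemma, Steiner symmetrization and concentration of measure. We avoid these tools by choosing the hyperplanes at random, in the spirit of the rounding procedure of Goemans and Williamson \cite{GW}. It then suffices to know that the chord $L\cap K$, seen from any fixed point, subtends a small angle on average.

Finally, in Section \ref{sec:general} we return to the sphere and reprove \cite[Theorem 1.4]{grupel}.

\begin{theorem}\label{thm:general}
For $2\leq k\leq n-1$, a uniformly distributed $k$-dimensional subspace $H\subseteq\bR^n$, and any $A\subseteq S^{n-1}$ of positive measure,
\[\var\left(\frac{\sigma_H(A\cap H)}{\sigma_{n-1}(A)}\right)\leq\frac{n-k}{k(n-1)}\left(\frac1{\sigma_{n-1}(A)}-1\right).\]
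\end{theorem}

Here we do use eigenvalues, but we read them off as leading coefficients of polynomials. This device is familiar from the study of Gibbs samplers \cite{DKS} and of the correlation operators of the Kac model \cite{CGL}. The nonzero eigenvalues turn out to be products of moments of two random variables with values in $[0,1]$, so they visibly decrease. This replaces the Gegenbauer expansion and the hypergeometric summation in \cite{grupel}. The proofs of the three theorems do not depend on one another.

\section{The Radon Transform as a Conditional Expectation}\label{sec:radon}

In this section we record the one fact about symmetry that we need. Fix $1\leq k\leq n$. The Radon transform of $f\in L^2(S^{n-1})$ is the function of a $k$-dimensional subspace $E$ given by
\[R_kf(E)=\int_{S^{n-1}\cap E}f\,d\sigma_E.\]

\begin{defi}
An invariant pair $(U,H)$ consists of a random $k$-dimensional subspace $H\subseteq\bR^n$ and a random unit vector $U\in H$, such that $(QU,QH)$ has the same law as $(U,H)$ for every $Q\in O(n)$.
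\end{defi}

\begin{prop}\label{prop:pair}
For given $n$ and $k$, all invariant pairs have the same law. Consequently, in any invariant pair $H$ is uniformly distributed, and
\[R_kf(H)=\bE\left[f(U)\mid H\right].\]
\end{prop}

\begin{proof}
Fix a $k$-dimensional subspace $E_0$ and a unit vector $x_0\in E_0$. Let $Q\in O(n)$ be Haar distributed and independent of $(U,H)$. Conditioning on $Q$ shows that $(QU,QH)$ has the law of $(U,H)$. Every value of $(U,H)$ has the form $(Q_0x_0,Q_0E_0)$ with $Q_0\in O(n)$, and $QQ_0$ is Haar distributed. So conditioning on $(U,H)$ shows that $(QU,QH)$ has the law of $(Qx_0,QE_0)$. This proves the first claim. The second follows, since one invariant pair is obtained by choosing $H$ uniformly and then $U$ according to $\sigma_H$.
\end{proof}

\section{Geodesics Through Two Random Points}\label{sec:sphere}

We can already prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
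Let $U,V$ be independent uniform points of $S^{n-1}$, and let $H=\spn\{U,V\}$, which is almost surely a plane. Both $(U,H)$ and $(V,H)$ are invariant pairs. Put $f=2\cdot1_A-1$. By Proposition \ref{prop:pair}, $L=S^{n-1}\cap H$ is a random geodesic, and
\[\frac{\sigma_L(A\cap L)}{\sigma_{n-1}(A)}-1=R_2f(H)=\bE\left[\frac{f(U)+f(V)}2\;\middle|\;H\right].\]
Since $f(U)$ and $f(V)$ are independent fair signs,
\[\bE\left|R_2f(H)\right|\leq\bE\left|\frac{f(U)+f(V)}2\right|=\frac12.\]
Now apply Markov's inequality.
\end{proof}

\begin{remark}
We do not claim that $U$ and $V$ are independent given $H$. The first display uses only their separate conditional laws, and the second uses only their unconditional independence.
\end{remark}

\begin{remark}\label{rmk:k}
Let $H$ be spanned by $k\leq n$ independent uniform points $U_1,\ldots,U_k$. The same argument, with Jensen's inequality, gives
\[\bE\,\Phi\left(R_kf(H)\right)\leq\bE\,\Phi\left(\frac{f(U_1)+\cdots+f(U_k)}k\right)\]
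for every $f\in L^2(S^{n-1})$ and every convex $\Phi:\bR\to\bR$. In particular $\var(R_kf)\leq\var(f)/k$. For $k=2$ this is \cite[Corollary 3.3]{grupel}, the estimate from which Grupel deduces his theorem. It can also be viewed as the dual form of Hoeffding's variance inequality for symmetric functions of independent variables \cite{hoeffding48}.
\end{remark}

\section{Random Chords of a Convex Body}\label{sec:convex}

This section contains the proof of Theorem \ref{thm:convex}. Let $K$, $X$, $\theta$ and $L$ be as in that theorem. The chord $C=L\cap K$ is a segment, almost surely of positive length. For $z\notin L$, let $\alpha(z)\in[0,\pi)$ be the angle that $C$ subtends at $z$. When $n\geq2$, a fixed point almost surely lies off $L$.

\begin{prop}\label{prop:angle}
If $n\geq4$, then $\bE\,\alpha(z)\leq\sqrt{12/(n-3)}$ for every $z\in\bR^n$.
\end{prop}

\begin{proof}
Translate so that $z=0$. Let $Y=\proj_{\theta^\perp}X$ be the point of $L$ nearest to the origin, and let $T=\dprod X\theta/|Y|$. Condition on $\theta$ and $Y$, which determine $L$. By Fubini's theorem $X$ is then uniform on $C$, so $T$ is uniform on an interval $[s,t]$, and
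\[\alpha(0)^2=(\arctan t-\arctan s)^2\leq(t-s)^2=12\var(T\mid\theta,Y)\leq12\,\bE\left[T^2\mid\theta,Y\right].\]
Now condition on $X$ instead. Then $T$ is the cotangent of the angle between a fixed direction and a uniform one. It is therefore distributed as $g_1/(g_2^2+\cdots+g_n^2)^{1/2}$, where the $g_i$ are independent standard Gaussians. The reciprocal of a chi-square variable with $n-1$ degrees of freedom has mean $1/(n-3)$. Hence
\[\left(\bE\,\alpha(0)\right)^2\leq\bE\,\alpha(0)^2\leq12\,\bE\,T^2=\frac{12}{n-3}.\qedhere\]
\end{proof}

Let $Z$ be uniform in $K$ and independent of $(X,\theta)$. A hyperplane through $Z$ need not bisect $K$. The next proposition repairs this at the cost of a factor of two.

\begin{prop}\label{prop:slab}
For every $\xi\in S^{n-1}$, some slab orthogonal to $\xi$ intersects $K$ in a set $A$ with $\vol(A)=\vol(K)/2$ and
\[\bP\left(C\text{ meets both }A\text{ and }K\setminus A\right)\leq2\,\bP\left(C\text{ meets }Z+\xi^\perp\right).\]
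\end{prop}

\begin{proof}
Let $F$ be the distribution function of $\dprod Z\xi$, and put $u(x)=F(\dprod x\xi)$. Since $F$ is continuous, $u(Z)$ is uniform on $[0,1]$. Thus each of the sets
\[A_s=\{x\in K;\;s\leq u(x)\leq s+1/2\},\qquad0\leq s\leq1/2,\]
has half the volume of $K$, and is cut out by a slab. Let $[a,b]$ be the range of $\dprod\cdot\xi$ on $C$. Then $u(C)$ is an interval of length
\[F(b)-F(a)=\bP\left(C\text{ meets }Z+\xi^\perp\mid C\right).\]
If $C$ meets both $A_s$ and $K\setminus A_s$, this interval contains $s$ or $s+1/2$. For fixed $C$ and uniform $s\in[0,1/2]$, that happens with probability at most $2(F(b)-F(a))$. Taking the expectation over $C$, we see that the desired inequality holds on average over $s$, and so for some $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
The bound is trivial for $n\leq9$, so let $n\geq10$. Choose $\xi\in S^{n-1}$ uniformly and independently of $X,\theta,Z$. Given $Z$ and $L$, the hyperplane $Z+\xi^\perp$ cuts the affine plane containing them along a line through $Z$ with uniformly distributed direction. This line meets $C$ with probability $\alpha(Z)/\pi$. By Proposition \ref{prop:angle},
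\[\bP\left(C\text{ meets }Z+\xi^\perp\right)=\frac{\bE\,\alpha(Z)}\pi\leq\frac1\pi\sqrt{\frac{12}{n-3}}\leq\frac3{2\sqrt n}.\]
The same bound then holds for some fixed $\xi$. Take the set $A$ given by Proposition \ref{prop:slab} for this $\xi$. With probability at least $1-3/\sqrt n$, the chord is contained in $A$ or disjoint from it.
\end{proof}

\section{Subspaces of Higher Dimension}\label{sec:general}

Remark \ref{rmk:k} gives Theorem \ref{thm:general} with the constant $1/k$. In this section we recover the remaining factor $(n-k)/(n-1)$.

Let $2\leq k\leq n-1$ and let $(U,H)$ be an invariant pair. By Proposition \ref{prop:pair} we may generate it by choosing $U$ uniformly, and then choosing $H^\perp$ uniformly among the $(n-k)$-dimensional subspaces of $U^\perp$. Define an operator $S$ on $L^2(S^{n-1})$ by $Sf(U)=\bE[R_kf(H)\mid U]$. It is a contraction, being a composition of conditional expectations. It is self-adjoint, since
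\begin{equation}\label{eq:form}
\dprod{Sf}g=\bE\left[R_kf(H)\,g(U)\right]=\bE\left[R_kf(H)\,R_kg(H)\right].
\end{equation}

Let $V_m\subseteq L^2(S^{n-1})$ consist of the restrictions of polynomials of degree at most $m$, with $V_{-1}=\{0\}$, and put $W_m=V_m\cap V_{m-1}^\perp$. By the Weierstrass theorem, $L^2(S^{n-1})$ is the orthogonal sum of the spaces $W_m$. Moreover, $V_m$ is spanned by the powers $\dprod\cdot\xi^j$ with $\xi\in S^{n-1}$ and $0\leq j\leq m$. This follows from the polarization identity $j!\,y_1\cdots y_j=\bE\big[\varepsilon_1\cdots\varepsilon_j(\sum_i\varepsilon_iy_i)^j\big]$, in which the $\varepsilon_i$ are independent fair signs.

Let $\beta$ be the squared first coordinate of a uniform point of $S^{k-1}$. Let $\gamma$ be the squared length of the projection of a fixed unit vector of $\bR^{n-1}$ onto a uniform $(n-k)$-dimensional subspace. Both take values in $[0,1]$, and by symmetry
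\[\bE\beta=\frac1k,\qquad\bE\gamma=\frac{n-k}{n-1}.\]

\begin{prop}\label{prop:eigen}
The operator $S$ acts on $W_m$ as multiplication by $\mu_m$, where $\mu_m=0$ for odd $m$ and $\mu_{2\ell}=\bE[\beta^\ell]\,\bE[\gamma^\ell]$.
\end{prop}

\begin{proof}
Let $p(x)=\dprod x\xi^m$ with $|\xi|=1$. If $m$ is odd, then $R_kp=0$. If $m=2\ell$, then
\[R_kp(H)=\bE[\beta^\ell]\,|\proj_H\xi|^{2\ell}=\bE[\beta^\ell]\left(1-|\proj_{H^\perp}\xi|^2\right)^\ell.\]
Given $U=x$, the subspace $H^\perp$ is uniform in $x^\perp$, so $|\proj_{H^\perp}\xi|^2$ is distributed as $\gamma(1-\dprod x\xi^2)$. Therefore
\[Sp(x)=\bE[\beta^\ell]\;\bE\left[\left(1-\gamma+\gamma\dprod x\xi^2\right)^\ell\right].\]
In either case $Sp-\mu_mp\in V_{m-1}$. Since this holds for all $m$ and $\xi$, the operator $S$ preserves every $V_m$, and $(S-\mu_m)V_m\subseteq V_{m-1}$. Being self-adjoint, $S$ also preserves $W_m$. Hence $(S-\mu_m)W_m\subseteq W_m\cap V_{m-1}=\{0\}$.
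\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Since $0\leq\beta,\gamma\leq1$, for every $m\geq1$ we have
\[\mu_m\leq\bE\beta\cdot\bE\gamma=\frac{n-k}{k(n-1)}.\]
The function $f=1_A/\sigma_{n-1}(A)-1$ has mean zero, so it is orthogonal to $W_0$, and $\bE R_kf(H)=0$. By \eqref{eq:form} and Proposition \ref{prop:eigen},
\[\var\left(\frac{\sigma_H(A\cap H)}{\sigma_{n-1}(A)}\right)=\bE\left[R_kf(H)^2\right]=\dprod{Sf}f\leq\frac{n-k}{k(n-1)}\norm f^2.\]
Finally, $\norm f^2=1/\sigma_{n-1}(A)-1$.
\end{proof}

\end{document}
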